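\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uG}{\underline{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Threshold for Randomized Trading in a\\
Local Mean-Variance Stackelberg Game with a Learning Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
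An informed investor (the leader) knows the $d$ coefficients of a linear model for the drift of a stock. A rival (the follower) tries to learn them from returns and from her trades, which he sees one period late. The coefficients are standard Gaussian and the factors are independent and uniform on the sphere. Each investor compares a period-by-period mean-variance score with the other's, and the leader's effective weight on her rival is $\kappa\in(0,1]$. Nothing in the objectives rewards randomness. For every $d$ and every number $n$ of trading dates, we obtain an exact equilibrium. The leader samples her trades from a possibly degenerate Gaussian policy, and the follower runs a least-mean-squares filter whose guarantee holds against every policy of the leader. For $d\to\infty$ and $n/d\to\tau$ we find an explicit threshold $\tau^*(\kappa)<1$, with $\tau^*(1)=1-e^{-\pi/\sqrt{27}}\approx0.454$. Below it, the full-information portfolio is optimal up to an exponentially small error. Above it, that portfolio loses a non-vanishing amount, every optimal strategy stays away from all noise-free linear strategies, and the sampling noise of the Gaussian equilibrium persists as the grid is refined. For $\kappa=1$, the leader's normalized advantage per coefficient is $1-(1+o(1))/\tau$ as first $d\to\infty$ and then $\tau\to\infty$, against $1/2$ for the full-information portfolio.
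\end{abstract}

\section{Introduction}

An investor who trades on private information teaches it to those who watch her. If she is judged against them, she may want to blur her trades. Blurring is costly, however, and a rival who sees many trades can average the noise away. This paper determines, in a model without price impact, when randomized trading pays against a rival who learns optimally.

Our starting point is the Stackelberg game of Huang and Zhu \cite{HZ}. Their leader knows the drift of a stock, their follower does not, and both have mean-variance preferences with relative performance concerns. In equilibrium the leader draws her trades from a Gaussian policy on a time grid, with a variance that does not vanish with the mesh size. The stated purpose is to conceal the drift. Yet the follower in \cite{HZ} filters the drift from prices alone, because he does not know the leader's policy, and the leader randomizes because her objective contains an entropy reward. Two questions remain. Can the follower learn from trades without knowing the policy behind them? If he does, would a leader with no entropy reward still use Gaussian noise of non-vanishing size?

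We answer both questions in a model where the leader's secret is a forecasting rule. There are $n$ trading periods. The unknown part of the drift in period $i$ is proportional to $m_i=\theta^\top f_i$. The factors $f_i$ are public, independent and uniform on the unit sphere of $\R^d$, and $\theta\sim\cN(0,I)$ is known to investor 1 (the leader) alone. Investor 2 (the follower) sees past returns and past trades. Each investor has a period-by-period, or \emph{local}, mean-variance score and compares it with the average score. These choices differ from those of \cite{HZ}, for reasons given in Remark~\ref{rem:model}. If we describe the two positions by the forecasts $a_i$ and $b_i$ of $m_i$ for which they would be optimal, the leader maximizes and the follower minimizes
\[
G(a,b)=\E\sum_{i=1}^n\big[\kappa(b_i-m_i)^2-(a_i-m_i)^2\big].
\]
The constant $\kappa$ measures the leader's relative performance concern, and we assume $0<\kappa\le1$.

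We begin with the follower. Theorem~\ref{thm:follower} gives him a family of linear filters, each with a guarantee that holds for every policy of the leader and conditionally on $\theta$. He can thus learn from trades without knowing how they were generated. For the leader, we turn any feasible schedule of posterior covariance matrices into a Gaussian policy. The best filter and the best schedule solve dual convex problems, and together they form an exact equilibrium for all $d$ and $n$ (Theorem~\ref{thm:eq}). It requires no commitment, and deviations may be nonlinear, history dependent and of any size.

The Gaussian policy may be degenerate. When $d=1$, for instance, the leader can do no better than the \emph{transparent} strategy $a_i=m_i$, which holds the full-information portfolio. Our main result, Theorem~\ref{thm:threshold}, identifies when noise is needed as $d\to\infty$ and $n/d\to\tau$, with the market parameters fixed. The threshold is
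\begin{equation}\label{tau*}
\tau^*(\kappa)=1-\exp\bigg(-\int_0^1\frac{1-x}{x^2+\kappa(1-x)}\,dx\bigg).
\end{equation}
For $\tau<\tau^*(\kappa)$, transparency is optimal up to an exponentially small error. For $\tau>\tau^*(\kappa)$, it loses an amount of order one in the original objective. In that case no optimal strategy is close to a noise-free linear one, and the average variance of the sampling noise in our equilibrium stays bounded away from zero as the grid is refined. Gaussian noise of the size proposed in \cite{HZ} therefore arises from competition alone. Since $\tau^*(\kappa)<1$, this happens for every $\kappa\in(0,1]$ before there are enough trades to identify $\theta$. Finally, for $\kappa=1$, Theorem~\ref{thm:long} shows that the value per coefficient is $1-(1+o(1))/\tau$ as first $d\to\infty$ and then $\tau\to\infty$. An explicit policy attains this, whereas transparency gives $1/2$.

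The view of an informed player as a controller of her opponent's posterior goes back to Aumann and Maschler \cite{AM}; see \cite{CR} for differential games and \cite{DM} for markets. Endogenous Gaussian noise appears in Kyle models with trade disclosure \cite{HHL} and with a sufficiently well-informed back-runner \cite{YZ}, and \cite{DHLN} treats back-running in continuous time. In these Kyle models the secret is a scalar and the incentives come from price impact. Here the incentive comes from the dimension of the secret, in the regime where observations and predictors are comparable in number, as in \cite{MN}. Perturbation defenses against the theft of a predictive model are studied in \cite{WYD}, mainly through convergence rates in the number of queries; see also \cite{ELL}.

Several of our tools have known origins. The reduction of Gaussian signaling to a semidefinite program over covariances is due to Tamura \cite{Tam} and, in a dynamic setting with a committed sender and nonrandom coefficients, to Sayin, Akyol and Ba\c{s}ar \cite{SAB}. The one-step inequality behind Theorem~\ref{thm:follower} comes from the worst-case analysis of the least-mean-squares algorithm \cite{CLW,HSK}. If $\kappa=1$, returns are ignored and all factors are known in advance, our program becomes that of quantum state discrimination, whose dual is given in \cite{YKL} and whose random instances are studied in \cite{Mon}. Our factors arrive sequentially, so the dual variable is a matrix-valued process, analogous to the dual martingale of optimal stopping \cite{Rog}. To our knowledge, the equilibrium, the threshold \eqref{tau*} and the rate $1/\tau$ are new.

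Section~\ref{sec:setup} formulates the game. Section~\ref{sec:follower} treats the follower. Section~\ref{sec:leader} treats the leader and contains the main results. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{The Setup}\label{sec:setup}

Fix $d,n\ge1$ and $T>0$, and let $t_i=ih$ with $h=T/n$. Our probability space carries the following independent objects: a Brownian motion $W$, a vector $\theta\sim\cN(0,I)$ in $\R^d$, vectors $f_1,\dots,f_n$ uniform on the unit sphere of $\R^d$, and standard normal variables $\xi_1,\dots,\xi_n$. The interest rate is $r$. On $[t_{i-1},t_i)$ the stock follows
\[
dS(t)=\mu_iS(t)\,dt+\sigma S(t)\,dW(t),\qquad \mu_i=\bar\mu+\rho m_i,\qquad m_i=\theta^\top f_i,
\]
with known constants $\bar\mu\in\R$ and $\sigma,\rho>0$. The factor $f_i$ becomes public at $t_{i-1}$. Both investors observe the stock at the grid dates. Equivalently, at $t_i$ they observe the normalized return
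\[
y_i=\sqrt\eta\,m_i+Z_i,\qquad Z_i=\frac{W(t_i)-W(t_{i-1})}{\sqrt h},\qquad \eta=\frac{\rho^2T}{\sigma^2n}.
\]
Investor $j$ holds a discounted amount $u_{j,i}$ of the stock during period $i$, so that the discounted wealth changes by $u_{j,i}\big((\mu_i-r)h+\sigma\sqrt h\,Z_i\big)$. We parametrize these amounts by
\[
u_{1,i}=\frac{\bar\mu-r+\rho a_i}{\gamma_1\sigma^2},\qquad u_{2,i}=\frac{\bar\mu-r+\rho b_i}{\gamma_2\sigma^2},
\]
where $\gamma_1,\gamma_2>0$ are the risk aversions, and refer to $a_i,b_i\in\R$ as the trades.

We write $\cF_i=\sigma(f_1,\dots,f_i)$, and ``adapted'' always refers to this filtration. For symmetric matrices, $\preceq$ is the semidefinite order, $A_+$ the positive part, $A^\dagger$ the pseudoinverse and $\|A\|$ the operator norm.

\subsection{Randomization and Observation of Actions}

\begin{definition}
A strategy of investor 1 is a sequence $a=(a_i)_{i\le n}$ of square-integrable random variables, where $a_i$ is a Borel function of $(\theta;\,f_1,\dots,f_i;\,y_1,\dots,y_{i-1};\,\xi_1,\dots,\xi_i)$. A strategy of investor 2 is a sequence $b=(b_i)_{i\le n}$ of Borel functions of $(f_1,\dots,f_i;\,a_1,\dots,a_{i-1};\,y_1,\dots,y_{i-1})$. The sets of strategies are $\A_1$ and $\A_2$.
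\end{definition}

The variables $\xi_i$ are the leader's private randomization device. She could also extract randomness from the digits of $\theta$, so a meaningful class of noise-free strategies needs a restriction on their form. We call $\bar a\in\A_1$ \emph{noise-free linear} if
\begin{equation}\label{linear}
\bar a_i=x_i^\top\theta+\sum_{j<i}\pi_{ij}\,y_j
\end{equation}
for some $\cF_i$-measurable $x_i\in\R^d$ and $\pi_{ij}\in\R$. The transparent strategy $a_i=m_i$ is an example. So are strategies that scale it down, skip dates, or use a linearly distorted version of $\theta$.

\subsection{Objectives of the Two Investors}

The score of investor $j$ adds up the mean-variance criteria of the wealth increments, each conditional on all that is determined at the start of its period:
\[
U_j=h\,\E\sum_{i=1}^n\Big[(\mu_i-r)u_{j,i}-\frac{\gamma_j}{2}\sigma^2u_{j,i}^2\Big].
\]
Investor $j$ maximizes $J_j=U_j-\lambda_j(U_1+U_2)/2$, where $\lambda_1\in(0,1]$ and $\lambda_2\in[0,1]$. Completing the squares gives
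\begin{equation}\label{G}
J_1=\text{constant}+\frac{(2-\lambda_1)\eta}{4\gamma_1}\,G(a,b),\qquad
G(a,b)=\E\sum_{i=1}^n\big[\kappa(b_i-m_i)^2-(a_i-m_i)^2\big],
\end{equation}
with $\kappa=\lambda_1\gamma_1/((2-\lambda_1)\gamma_2)$. \emph{We assume $\kappa\le1$ throughout.} This is automatic if $\gamma_1\le\gamma_2$. As $\eta$ is proportional to $1/n$, a change of order $n$ in $G$ is a change of order one in $J_1$.

Since $U_1$ does not depend on $b$, the follower maximizes $J_2$ by minimizing $G(a,\cdot)$. His best reply to a known $a$ is the conditional expectation of $m_i$ given his observations. The leader's Stackelberg problem is therefore
\[
V:=\sup_{a\in\A_1}\uG(a),\qquad \uG(a):=\inf_{b\in\A_2}G(a,b).
\]

\begin{definition}
A strategy $a\in\A_1$ is optimal if $\uG(a)=V$. A pair $(\hat a,\hat b)$ is an equilibrium if $G(a,\hat b)\le G(\hat a,\hat b)\le G(\hat a,b)$ for all $a\in\A_1$ and $b\in\A_2$.
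\end{definition}

In an equilibrium, $\hat a$ is optimal and $\hat b$ is a best reply to it, so the pair is a Stackelberg equilibrium. It is also a Nash equilibrium for $(J_1,J_2)$: the leader gains nothing by secretly abandoning $\hat a$.

Let $P_i$ be the orthogonal projection onto $\{f_1,\dots,f_i\}^\perp$. Under the transparent strategy, the follower's posterior covariance of $\theta$ after $i$ periods is $P_i$. This strategy thus guarantees
\begin{equation}\label{V0}
V^0:=\kappa\sum_{i=1}^{n\wedge d}\Big(1-\frac{i-1}{d}\Big).
\end{equation}

\begin{remark}\label{rem:model}
Besides dropping the entropy reward and letting the follower learn from trades, we depart from \cite{HZ} in three ways. First, we compare local scores, which makes the objectives time consistent. Under the criterion of \cite{HZ}, applied to a linear combination of the two terminal wealths, the leader can offset the follower's position, and her value in \cite[Theorem 4.1]{HZ} does not depend on his belief. Second, trades are seen one period late. Otherwise the follower could take $b_i=a_i$, which gives $G\le0$ and makes transparency optimal. Third, the secret is a Gaussian vector and not a two-valued scalar. Remark~\ref{rem:d1} shows that its dimension matters.
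\end{remark}

\section{The Follower's Optimization Problem}\label{sec:follower}

A Bayesian filter is built for one policy of the leader. We look for filters with a guarantee against all of them, and index these filters by the following objects.

\begin{definition}\label{def:cert}
Let $M_i$ be integrable symmetric $d\times d$ matrices and $k_i$ vectors in $\R^d$, both adapted. Set
\[
K_i=I-\sqrt\eta\,k_if_i^\top,\qquad N_n=0,\qquad N_{i-1}=\E[M_i\mid\cF_{i-1}]-\frac{1-\kappa}{d}I .
\]
We call $(M,k)$ a certificate if
\begin{equation}\label{cert}
M_i\succeq f_if_i^\top\quad\text{and}\quad M_i\succeq K_i^\top N_iK_i,\qquad i=1,\dots,n.
\end{equation}
Its cost is $\tr N_0+\sum_i\E[k_i^\top N_ik_i]$.
\end{definition}

Since $\E[f_if_i^\top]=I/d$, a certificate has $N_i\succeq0$. It defines a strategy of the follower through $\vartheta_0=0$ and
\begin{equation}\label{filter}
b_i=f_i^\top\vartheta_{i-1},\qquad
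\vartheta_i^-=\vartheta_{i-1}+M_i^\dagger f_i(a_i-b_i),\qquad
\vartheta_i=\vartheta_i^-+k_i\big(y_i-\sqrt\eta\,f_i^\top\vartheta_i^-\big).
\end{equation}
The first update is a preconditioned least-mean-squares step toward the leader's trade. The second uses the return.

\begin{theorem}\label{thm:follower}
Let $b$ be given by \eqref{filter} for a certificate of finite cost. For every $a\in\A_1$, almost surely,
\[
\E\bigg[\sum_{i=1}^n\big(\kappa(b_i-m_i)^2-(a_i-m_i)^2\big)\,\bigg|\,\theta\bigg]\le\theta^\top N_0\theta+\sum_{i=1}^n\E[k_i^\top N_ik_i].
\]
In particular, $G(a,b)$ is at most the cost of the certificate, and so is $V$.
\end{theorem}

\begin{proof}
Put $e_i=\theta-\vartheta_i$ and $e_i^-=\theta-\vartheta_i^-$, so that $f_i^\top e_{i-1}=m_i-b_i$. The first inequality in \eqref{cert} implies $M_iM_i^\dagger f_i=f_i$ and $f_i^\top M_i^\dagger f_i\le1$. Hence
\begin{align*}
(e_i^-)^\top M_ie_i^-&\le e_{i-1}^\top M_ie_{i-1}-2(m_i-b_i)(a_i-b_i)+(a_i-b_i)^2\\
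&=e_{i-1}^\top\big(M_i-(1-\kappa)f_if_i^\top\big)e_{i-1}+(a_i-m_i)^2-\kappa(b_i-m_i)^2 .
\end{align*}
Write $\E_\theta=\E[\,\cdot\mid\theta]$. As $f_i$ is independent of $(\theta,e_{i-1},f_1,\dots,f_{i-1})$, the quadratic form on the last line has conditional mean $\E_\theta[e_{i-1}^\top N_{i-1}e_{i-1}]$. Next, $e_i=K_ie_i^--k_iZ_i$, where $Z_i$ is independent of $(\theta,e_i^-,f_1,\dots,f_i)$. The second inequality in \eqref{cert} gives $\E_\theta[e_i^\top N_ie_i]\le\E_\theta[(e_i^-)^\top M_ie_i^-]+\E[k_i^\top N_ik_i]$. Therefore
\[
\E_\theta\big[\kappa(b_i-m_i)^2+e_i^\top N_ie_i\big]\le\E_\theta\big[(a_i-m_i)^2+e_{i-1}^\top N_{i-1}e_{i-1}\big]+\E[k_i^\top N_ik_i].
\]
All terms are nonnegative, and they are integrable by induction. Summing over $i$ completes the proof.
\end{proof}

The follower of \cite{HZ} deals with an unknown policy by optimizing along each path of trades and drawing no inference from it. The rule \eqref{filter} also makes no reference to the leader's policy, but it does draw inferences. She can mislead it only by paying for the errors $a_i-m_i$ herself.

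\begin{remark}\label{rem:d1}
The choice $M_i=\kappa I+(1-\kappa)f_if_i^\top$, $k_i=0$ is a certificate of cost $\kappa d$. Thus $V^0\le V\le\kappa d$. For $d=1$ the bounds agree, so randomization is worthless however fine the grid.
\end{remark}

\section{The Leader's Optimization Problem}\label{sec:leader}

\subsection{A Gaussian Equilibrium}

If $\theta$ is Gaussian with covariance $\Gamma\succeq0$, observing $y_i$ reduces the covariance to
\[
\Phi_i(\Gamma)=\Gamma-\frac{\eta\,\Gamma f_if_i^\top\Gamma}{1+\eta f_i^\top\Gamma f_i}.
\]
A \emph{schedule} is an adapted sequence of symmetric matrices $(\Gamma_i,\Sigma_i)_{1\le i\le n}$ such that, with $\Sigma_0=I$,
\begin{equation}\label{schedule}
0\preceq\Gamma_i\preceq\Sigma_{i-1},\qquad 0\preceq\Sigma_i\preceq\Phi_i(\Gamma_i).
\end{equation}
Here $\Gamma_i$ stands for the uncertainty left after the $i$th trade, and $\Sigma_i$ for that left after the $i$th return. The \emph{worth} of the schedule is
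\[
\cV(\Gamma,\Sigma)=\E\sum_{i=1}^n\big[\kappa f_i^\top\Sigma_{i-1}f_i-f_i^\top\Gamma_if_i\big].
\]
Let $F_i$ be the $d\times(d+1)$ matrix $[\,I\ \ \sqrt\eta f_i\,]$. Taking a Schur complement, we see that for $\Gamma\succeq0$,
\begin{equation}\label{LMI}
\Sigma\preceq\Phi_i(\Gamma)\iff L_i(\Gamma,\Sigma):=F_i^\top\Gamma F_i+\begin{pmatrix}-\Sigma&0\\0&1\end{pmatrix}\succeq0 .
\end{equation}
It follows that $\Phi_i$ is monotone and that the schedules form a nonempty, convex, closed and bounded subset of $L^2$. Some schedule therefore has maximal worth.

The next lemma, proved in Appendix~\ref{app:policy}, converts a schedule into a strategy.

\begin{lemma}\label{lem:policy}
Given a schedule, define $\hat a$ recursively as follows. Let $\hat\theta_{i-1}$ and $\hat\Sigma_{i-1}$ be the conditional mean and covariance of $\theta$ given the factors, trades $\hat a_j$ and returns of the first $i-1$ periods. Put
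\[
v_i=\frac{(\hat\Sigma_{i-1}-\Gamma_i)f_i}{\big(f_i^\top(\hat\Sigma_{i-1}-\Gamma_i)f_i\big)^{1/2}},\qquad q_i=v_i^\top\hat\Sigma_{i-1}^\dagger v_i,
\]
with $v_i=0$ if the denominator vanishes, and
\begin{equation}\label{policy}
\hat a_i=f_i^\top(\hat\theta_{i-1}+v_i\zeta_i),\qquad
\zeta_i=v_i^\top\hat\Sigma_{i-1}^\dagger(\theta-\hat\theta_{i-1})+\sqrt{1-q_i}\,\xi_i .
\end{equation}
Then $\hat\Sigma$ is adapted, $\Sigma_i\preceq\hat\Sigma_i\preceq I$, $q_i\in[0,1]$, $\hat a\in\A_1$, and $\uG(\hat a)\ge\cV(\Gamma,\Sigma)$. Moreover, $\hat a_i$ is linear in $(\theta,y_1,\dots,y_{i-1},\xi_1,\dots,\xi_i)$ with $\cF_i$-measurable coefficients.
\end{lemma}

There is no gap between schedules and certificates. This is proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
There is a certificate whose cost does not exceed the maximal worth of a schedule.
\end{lemma}

\begin{theorem}\label{thm:eq}
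For all $d,n\ge1$, the value $V$ equals the maximal worth of a schedule. The policy $\hat a$ in \eqref{policy} for a maximizing schedule and the filter $\hat b$ in \eqref{filter} for the certificate of Lemma~\ref{lem:dual} form an equilibrium. Under this pair, $\hat b_i=f_i^\top\hat\theta_{i-1}$ almost surely.
\end{theorem}

\begin{proof}
Let $\cV^*$ be the maximal worth. Theorem~\ref{thm:follower} and Lemmas~\ref{lem:policy} and~\ref{lem:dual} give $G(a,\hat b)\le\cV^*\le G(\hat a,b)$ for all $a$ and $b$. This proves the first two claims. The last one holds because $\hat b$ is a best reply to $\hat a$, and the conditional mean is the unique minimizer of the mean square error.
\end{proof}

Given the leader's information, the trade \eqref{policy} is a fresh Gaussian draw with variance $(1-q_i)(f_i^\top v_i)^2$. It is thus a grid-sampled Gaussian policy, as in \cite{HZ}. Its mean and variance now depend on what the follower has learned from earlier trades: the leader starts from his forecast and moves to the forecast that he will hold once he has seen the trade. His filter, which is safe against every policy, gives the Bayesian forecast against this one.

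\subsection{The Threshold for Randomization}

In this subsection $d\to\infty$ and $n/d\to\tau\in(0,\infty)$, while $T,\rho,\sigma$ and $\kappa$ are fixed. Recall $\tau^*=\tau^*(\kappa)$ from \eqref{tau*}. With $\varphi=\arccos(1-\kappa/2)$, elementary integration gives
\[
\tau^*(\kappa)=1-\kappa^{-1/2}\exp\Big(-\frac{\pi-\varphi}{2}\cot\varphi\Big).
\]
By \eqref{tau*}, $\tau^*$ decreases from $1$ to $1-e^{-\pi/\sqrt{27}}$ as $\kappa$ increases from $0$ to $1$. The next three lemmas are proved in Appendices~\ref{app:below}--\ref{app:linear}.

\begin{lemma}\label{lem:below}
If $\tau<\tau^*$, there is $c>0$ such that, for all large $d$, some certificate has cost at most $V^0+e^{-cd}$.
\end{lemma}

\begin{lemma}\label{lem:above}
If $\tau>\tau^*$, then $\liminf_{d\to\infty}(V-V^0)/d>0$.
\end{lemma}

\begin{lemma}\label{lem:linear}
Along a sequence $d\to\infty$, let $a\in\A_1$ and let $\bar a$ be noise-free linear. If $\E\sum_i(a_i-\bar a_i)^2=o(d)$, then $\uG(a)\le V^0+o(d)$.
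\end{lemma}

\begin{theorem}\label{thm:threshold}
Fix $\kappa\in(0,1]$ and $T,\rho,\sigma>0$, and let $n/d\to\tau\in(0,\infty)$ as $d\to\infty$. There is $c>0$ such that the following holds for all large $d$.
\begin{itemize}
\item[(i)] If $\tau<\tau^*(\kappa)$, then $0\le V-V^0\le e^{-cd}$.
\item[(ii)] If $\tau>\tau^*(\kappa)$, then $V-V^0\ge cn$, and
\begin{equation}\label{far}
\frac1n\sum_{i=1}^n\E(a_i-\bar a_i)^2\ge c
\end{equation}
for every optimal $a\in\A_1$ and every noise-free linear $\bar a$. In particular, the equilibrium policy of Theorem~\ref{thm:eq} satisfies
\begin{equation}\label{noise}
\frac1n\sum_{i=1}^n\E\big[\Var(\hat a_i\mid\theta,f_1,\dots,f_n,y_1,\dots,y_n)\big]\ge c .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:follower} and Lemma~\ref{lem:below}, and the first claim of (ii) is Lemma~\ref{lem:above}. If \eqref{far} failed for every $c>0$, Lemma~\ref{lem:linear} would give $V\le V^0+o(d)$ along a subsequence, contradicting Lemma~\ref{lem:above}. By the last statement of Lemma~\ref{lem:policy}, the conditional means of the $\hat a_i$ given $\theta$, the factors and the returns form a noise-free linear strategy. Taking it as $\bar a$ in \eqref{far} yields \eqref{noise}.
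\end{proof}

The variance in \eqref{noise} is due entirely to the leader's private draws, current and past. Above the threshold it remains of order one although the mesh size tends to zero, and by \eqref{G} so does the gain in $J_1$.

The proofs suggest a reading of the threshold. After $td$ transparent trades, the part of a new factor that is orthogonal to its predecessors has squared length about $1-t$. Leaving a little posterior variance in this new direction costs the leader $1-t$ per unit. She can use that variance to confuse the follower about later directions, and its marginal value $\beta(t)$ solves
\begin{equation}\label{ODE}
-\beta'(t)=\kappa+\frac{\beta(t)}{1-t-\beta(t)},\qquad\beta(\tau)=0 .
\end{equation}
The threshold is the smallest horizon for which the marginal value reaches the marginal cost.

\subsection{The Value of Frequent Trading}

Now let $\kappa=1$ and $n=\lfloor\tau d\rfloor$, with $\tau$ large. Put $\bar\tau=\tau+\tau^{1/3}$ and $q_i=2/(\bar\tau-i/d)$. Consider the following policy, which ignores returns. Starting from $\hat\theta_0=0$ and $\Sigma_0=I$, let
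\begin{equation}\label{explicit}
\begin{gathered}
v_i=\sqrt{q_i}\,\Sigma_{i-1}^{1/2}f_i,\qquad
\zeta_i=\sqrt{q_i}\,f_i^\top\Sigma_{i-1}^{-1/2}(\theta-\hat\theta_{i-1})+\sqrt{1-q_i}\,\xi_i,\\
\hat\theta_i=\hat\theta_{i-1}+v_i\zeta_i,\qquad \Sigma_i=\Sigma_{i-1}-v_iv_i^\top,\qquad a_i=f_i^\top\hat\theta_i .
\end{gathered}
\end{equation}
The next lemma is proved in Appendix~\ref{app:long}.

\begin{lemma}\label{lem:long}
Let $\kappa=1$ and $n=\lfloor\tau d\rfloor$.
\begin{itemize}
\item[(i)] For each $L>1$ and all sufficiently large $\tau$, $\limsup_{d\to\infty}V/d\le1-1/(L^2\tau)$.
\item[(ii)] There is a universal constant $C$ such that, for all sufficiently large $\tau$, the policy \eqref{explicit} satisfies $\liminf_{d\to\infty}\uG(a)/d\ge1-1/\tau-C\tau^{-7/6}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:long}
Let $\kappa=1$ and $n=\lfloor\tau d\rfloor$, with $T,\rho,\sigma$ fixed. As $\tau\to\infty$, both $\liminf_{d\to\infty}V/d$ and $\limsup_{d\to\infty}V/d$ are of the form
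\[
1-\frac1\tau+o\Big(\frac1\tau\Big),
\]
and the policy \eqref{explicit} attains this expansion. For every $\tau\ge1$, the best guarantee of a noise-free linear strategy is $d/2+o(d)$.
\end{theorem}

\begin{proof}
The expansion follows from Lemma~\ref{lem:long} on letting $L\downarrow1$. The last claim follows from Lemma~\ref{lem:linear} with $a=\bar a$ and from \eqref{V0}.
\end{proof}

For $\kappa=1$, a trade that removes $v_iv_i^\top$ from the follower's covariance uses up $|v_i|^2$ of a total stock $d$ and earns $(f_i^\top v_i)^2$. Transparent trades make the covariance singular. Later vectors $v_i$ are then confined to its range, and half of the stock is wasted. Noise keeps the covariance close to a multiple of the identity, so that $v_i$ can stay almost parallel to $f_i$.

\begin{remark}
For a fixed $\tau>\tau^*$, we do not determine the limit of $V/d$ or prove that it exists. Nor do we treat criteria based on the variance of terminal wealth.
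\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:policy}}\label{app:policy}

Suppose inductively that the posterior of $\theta$ after $i-1$ periods is $\cN(\hat\theta_{i-1},\hat\Sigma_{i-1})$, where $\hat\Sigma_{i-1}$ is $\cF_{i-1}$-measurable and $\Sigma_{i-1}\preceq\hat\Sigma_{i-1}\preceq I$. Observing $f_i$ does not change it. By \eqref{schedule}, $\hat\Sigma_{i-1}-\Gamma_i\succeq0$, and the Cauchy--Schwarz inequality gives
\[
v_iv_i^\top\preceq\hat\Sigma_{i-1}-\Gamma_i\preceq\hat\Sigma_{i-1}.
\]
Hence $v_i$ lies in the range of $\hat\Sigma_{i-1}$ and $q_i\le1$. Given the follower's information, $(\theta,\zeta_i)$ is therefore Gaussian, $\zeta_i$ is standard normal, and its covariance with $\theta$ is $v_i$.

If $v_i\ne0$, then $f_i^\top v_i>0$ and $\hat a_i$ reveals exactly $\zeta_i$. If $v_i=0$, it reveals nothing. In both cases the posterior after the trade is Gaussian with mean $\hat\theta_{i-1}+v_i\zeta_i$ and covariance $\hat\Gamma_i=\hat\Sigma_{i-1}-v_iv_i^\top$. By construction, $\hat\Gamma_i\succeq\Gamma_i$ and $f_i^\top\hat\Gamma_if_i=f_i^\top\Gamma_if_i$. After the return, the posterior is Gaussian with covariance $\hat\Sigma_i=\Phi_i(\hat\Gamma_i)\succeq\Phi_i(\Gamma_i)\succeq\Sigma_i$. This completes the induction. Both updates of the mean are linear with $\cF_i$-measurable coefficients, which proves the last statement of the lemma.

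The trade $\hat a_i$ is the posterior mean of $m_i$ after that trade. It is thus square integrable, with $\E(\hat a_i-m_i)^2=\E[f_i^\top\Gamma_if_i]$. For any $b\in\A_2$ we have $\E(b_i-m_i)^2\ge\E[f_i^\top\hat\Sigma_{i-1}f_i]\ge\E[f_i^\top\Sigma_{i-1}f_i]$. Hence $G(\hat a,b)\ge\cV(\Gamma,\Sigma)$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\textbf{Step 1: The Lagrangian.} Let $\mathcal K$ be the set of adapted $(\Gamma,\Sigma)$ with $0\preceq\Gamma_i,\Sigma_i\preceq I$. It is convex and weakly compact in $L^2$. Consider bounded adapted multipliers
\[
A_i\succeq0,\qquad B_i=\begin{pmatrix}B_i^0&z_i\\z_i^\top&s_i\end{pmatrix}\succeq0,
\]
of sizes $d$ and $d+1$. Put $N_n=0$ and $N_{i-1}=\E[A_i\mid\cF_{i-1}]+\kappa I/d$. Then
\begin{align*}
\mathcal L&:=\cV(\Gamma,\Sigma)+\E\sum_i\big[\tr A_i(\Sigma_{i-1}-\Gamma_i)+\tr B_iL_i(\Gamma_i,\Sigma_i)\big]\\
&\phantom{:}=\tr N_0+\E\sum_i\big[s_i+\tr C_i\Gamma_i+\tr D_i\Sigma_i\big],
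\end{align*}
where $C_i=F_iB_iF_i^\top-A_i-f_if_i^\top$ and $D_i=N_i-B_i^0$. By \eqref{LMI}, the infimum of $\mathcal L$ over the multipliers is $\cV$ on schedules and $-\infty$ elsewhere on $\mathcal K$. The function $\mathcal L$ is affine and continuous in each argument, and $\mathcal K$ is compact, so Sion's minimax theorem \cite{Sion} allows us to exchange the maximum and the infimum. The maximal worth is thus
\begin{equation}\label{minimax}
\cV^*=\inf_{A,B}\Big\{\tr N_0+\E\sum_i\big[s_i+\tr(C_i)_++\tr(D_i)_+\big]\Big\}.
\end{equation}

\textbf{Step 2: Removing the positive parts.} For $i=n,\dots,1$ in turn, make two changes. First add $(D_i)_+$ to $B_i^0$. This makes $D_i\preceq0$ and raises $\tr(C_i)_+$ by at most the old $\tr(D_i)_+$. Then add $(C_i)_+$ to $A_i$. This makes $C_i\preceq0$ and raises $\E\tr(D_{i-1})_+$, or $\tr N_0$ if $i=1$, by at most the old $\E\tr(C_i)_+$. Neither change increases the expression in \eqref{minimax}. Hence $\cV^*$ is the infimum of $\tr N_0+\E\sum_is_i$ over multipliers with $C_i\preceq0$ and $D_i\preceq0$ for all $i$.

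\textbf{Step 3: Attainment.} Along a minimizing sequence, $\E\tr A_1$ and $\E s_i$ are bounded. Viewing $B_i$ as a covariance matrix and using $|x|^2\le2|x+\sqrt\eta f_iw|^2+2\eta w^2$ for $x\in\R^d$ and $w\in\R$, we get
\[
\tr B_i^0\le2\tr F_iB_iF_i^\top+2\eta s_i\le2\tr A_i+2+2\eta s_i .
\]
Also $\E\tr A_{i+1}\le\E\tr B_i^0$ for $i<n$, since $D_i\preceq0$. By induction, all multipliers are bounded in $L^1$. By Koml\'os's theorem \cite{Kom}, an $L^1$-bounded sequence of random vectors has a subsequence whose Ces\`aro means converge almost surely to an integrable limit. The means satisfy the constraints by convexity. Their limit satisfies $A_i,B_i\succeq0$ and $C_i\preceq0$ pointwise, and $D_i\preceq0$ by the conditional Fatou lemma applied to $x^\top A_{i+1}x$ for $x\in\mathbb Q^d$. Fatou's lemma also gives $\tr N_0+\E\sum_is_i\le\cV^*$.

\textbf{Step 4: The certificate.} For these limits, set $M_i=A_i+f_if_i^\top$ and $k_i=-(B_i^0)^\dagger z_i$. The matrices $N_i$ then agree with those of Definition~\ref{def:cert}. From $B_i\succeq0$ we get $z_i=-B_i^0k_i$ and $s_i\ge k_i^\top B_i^0k_i\ge k_i^\top N_ik_i$. Consequently
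\[
M_i\succeq F_iB_iF_i^\top\succeq K_i^\top B_i^0K_i\succeq K_i^\top N_iK_i .
\]
Thus $(M,k)$ is a certificate of cost at most $\cV^*$. \qed

\subsection{Preliminaries for the Asymptotic Results}

\textbf{The sphere.} If $f$ is uniform on the unit sphere, $A$ is symmetric and $P$ is an orthogonal projection, then
\begin{equation}\label{sphere}
\E[f^\top Af]=\frac{\tr A}{d},\qquad \Var(f^\top Af)\le\frac{2\|A\|^2}{d},\qquad
\Prob\Big(\Big||Pf|^2-\frac{\tr P}{d}\Big|>x\Big)\le2e^{-c_0x^2d}.
\end{equation}
Here $c_0>0$ is universal. Moreover, $\sqrt d\,f$ is sub-Gaussian with a universal constant. The first two statements are moment computations; for the others see \cite[Theorems 3.4.6 and 5.1.4]{Ver}.

\textbf{Ignoring returns.} Let $I=\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_n\succeq0$ be adapted. Then $(\Sigma,\Sigma)$ is a schedule for $\eta=0$, and Lemma~\ref{lem:policy} with $\eta=0$ gives a policy $a$ that does not use returns. In the actual game,
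\begin{equation}\label{noprice}
\uG(a)\ge\cV(\Sigma,\Sigma)-\eta n^2/d .
\end{equation}
Indeed, the leader's errors do not depend on $\eta$. Given only the first $i-1$ factors and trades, $\theta$ is Gaussian with covariance between $\Sigma_{i-1}$ and $I$. The $Z_j$ are independent of $\theta$, the factors and the trades, so conditioning also on $y_1,\dots,y_{i-1}$ applies $\Phi_1,\dots,\Phi_{i-1}$ in turn. Each of these lowers the trace by at most $\eta$. Thus $\E(b_i-m_i)^2\ge(\E\tr\Sigma_{i-1}-\eta n)/d$, which proves \eqref{noprice}. Since $\eta n$ is constant, the error term is $O(1)$ when $n/d\to\tau$.

\textbf{Gram--Schmidt coordinates.} For $i<d$, let $Q_i=I-P_i$ and write
\[
f_i=c_i\psi_i+g_i,\qquad c_i=|P_{i-1}f_i|,\qquad\psi_i=P_{i-1}f_i/c_i,\qquad g_i=Q_{i-1}f_i .
\]
Then $Q_i=Q_{i-1}+\psi_i\psi_i^\top$ and $g_1=0$. For $i\ge2$, conditionally on $\cF_{i-1}$, the variables $c_i$, $\psi_i$ and $g_i/|g_i|$ are independent. The last two are uniform on the unit spheres of the ranges of $P_{i-1}$ and $Q_{i-1}$, and the law of $c_i$ does not depend on $\cF_{i-1}$. Hence
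\begin{equation}\label{gg}
\E\big[\chi(c_i^2)g_ig_i^\top\mid\cF_{i-1}\big]=\frac{\E[\chi(c_i^2)(1-c_i^2)]}{i-1}\,Q_{i-1}=\frac{\chi(1-i/d)+o(1)}{d}\,Q_{i-1}.
\end{equation}
The $o(1)$ is uniform in $i$ and in functions $\chi$ that are uniformly bounded and have a common modulus of continuity at $1-i/d$. To see this, note that $\E[1-c_i^2]=(i-1)/d$, and that $|c_i^2-(1-i/d)|\le d^{-1/4}$ outside an event of probability $o(1/d)$, by \eqref{sphere}.

\textbf{The equation \eqref{ODE}.} Let $\tau<1$. The function $w=\beta/(1-t)$ satisfies $-(1-t)w'=\kappa+w^2/(1-w)$, so that
\[
\int_0^{w(t)}\frac{1-x}{x^2+\kappa(1-x)}\,dx=\log\frac{1-t}{1-\tau}.
\]
If $\tau<\tau^*$, then $0\le\beta(t)<1-t$ on $[0,\tau]$. If $\tau^*<\tau<1$, these inequalities hold on $(t_0,\tau]$, where $t_0=(\tau-\tau^*)/(1-\tau^*)>0$, and $1-t-\beta(t)\to0$ as $t\downarrow t_0$.

\subsection{Proof of Lemma~\ref{lem:below}}\label{app:below}

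Take $d$ so large that $n<d$, and let $3\delta=\min_{[0,\tau]}(1-t-\beta(t))>0$. We construct a certificate with $k_i=0$ and
\[
N_i=\alpha_iP_i+\beta_iQ_i,
\]
where $\alpha_i,\beta_i\ge0$ are deterministic and $\alpha_n=\beta_n=0$. Given $\alpha_i$ and $\beta_i$, let $E_i=\{c_i^2\ge\beta_i+\delta\}$ and
\begin{equation}\label{M}
M_i=f_if_i^\top+\alpha_iP_i+\beta_iQ_{i-1}+\beta_i\Big(\mathbf 1_{E_i}\frac{g_ig_i^\top}{c_i^2-\beta_i}+\mathbf 1_{E_i^c}\psi_i\psi_i^\top\Big).
\end{equation}
Clearly $M_i\succeq f_if_i^\top$. On $E_i^c$ we have $M_i-N_i=f_if_i^\top$. On $E_i$, expanding $f_i=c_i\psi_i+g_i$ gives
\[
M_i-N_i=\frac{(c_if_i-\beta_i\psi_i)(c_if_i-\beta_i\psi_i)^\top}{c_i^2-\beta_i}.
\]
Hence \eqref{cert} holds. Taking conditional expectations in \eqref{M} shows that $N_{i-1}$ has the required form, with
\begin{align}
(d-i+1)\alpha_{i-1}&=(d-i)\alpha_i+\kappa\Big(1-\frac{i-1}{d}\Big)+\beta_i\Prob(E_i^c),\label{alpha}\\
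\beta_{i-1}&=\beta_i+\frac\kappa d+\frac{\beta_i}{i-1}\,\E\Big[\mathbf 1_{E_i}\frac{1-c_i^2}{c_i^2-\beta_i}\Big]\qquad(i\ge2).\label{beta}
\end{align}
No $\beta_0$ is needed, as $Q_0=0$. Summing \eqref{alpha}, we find that the cost is
\[
\tr N_0=d\alpha_0=V^0+\sum_{i=1}^n\beta_i\Prob(E_i^c).
\]

As long as $\beta_i\le1-i/d-2\delta$, \eqref{gg} and \eqref{beta} give, uniformly in $i$,
\[
\beta_{i-1}=\beta_i+\frac1d\Big(\kappa+\frac{\beta_i}{1-i/d-\beta_i}+o(1)\Big).
\]
This is an Euler scheme for \eqref{ODE}, whose right-hand side is bounded and Lipschitz in that region. By the discrete Gronwall inequality, $\beta_i-\beta(\tau\wedge(i/d))=o(1)$ uniformly, from $i=n$ down to and including the first index at which the scheme leaves the region. Because $\beta(t)\le1-t-3\delta$, there is no such index when $d$ is large. Therefore $\beta_i\le1$ and, by \eqref{sphere}, $\Prob(E_i^c)\le2e^{-c_0\delta^2d}$ for all $i$. The cost is at most $V^0+2ne^{-c_0\delta^2d}$. \qed

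\subsection{Proof of Lemma~\ref{lem:above}}\label{app:above}

Fix $\tau'\in(\tau^*,\tau\wedge1)$ and let $n'=\lfloor\tau'd\rfloor$. We perturb the first $n'$ transparent trades.

\textbf{Step 1: The perturbation.} Let $\ell$ and $\omega\ge0$ be bounded piecewise continuous functions on $[0,\tau']$, and put $\ell_i=\ell(i/d)$ and $\omega_i=\omega(i/d)$. Define $R_0=0$ and
\[
R_i=(I-\ell_i\psi_ig_i^\top)R_{i-1}(I-\ell_ig_i\psi_i^\top)+\omega_i\psi_i\psi_i^\top,\qquad i\le n'.
\]
By induction, $R_i\succeq0$, $R_i=Q_iR_iQ_i$ and $Q_{i-1}R_iQ_{i-1}=R_{i-1}$. For $\eps>0$, set
\[
\Sigma_i=P_i+\eps R_i(I+\eps R_i)^{-1}\quad(i\le n'),\qquad\Sigma_i=P_i\quad(i>n').
\]
For $i\le n'$ and $x\in\R^d$,
\[
x^\top(I-\Sigma_i)x=\sup_{z\in\operatorname{range}Q_i}\big\{2x^\top z-z^\top(I+\eps R_{n'})z\big\},
\]
which increases with $i$. So $(\Sigma_i)$ is adapted and decreasing, and \eqref{noprice} applies. Let $r_i=\E\tr R_i/d$. Using $P_if_i=0$ and $\eps R-\eps^2R^2\preceq\eps R(I+\eps R)^{-1}\preceq\eps R$, we get
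\begin{equation}\label{expand}
\cV(\Sigma,\Sigma)\ge V^0+\eps\sum_{i\le n'}\big(\kappa r_{i-1}-\E[f_i^\top R_if_i]\big)-\frac{\eps^2}{d}\sum_{i\le n'}\E\tr R_{i-1}^2 .
\end{equation}

\textbf{Step 2: The limit $d\to\infty$.} Since $R_{i-1}\psi_i=0$,
\begin{align*}
\tr R_i&=\tr R_{i-1}+\ell_i^2\,g_i^\top R_{i-1}g_i+\omega_i,\\
\tr R_i^2&=\tr R_{i-1}^2+2\ell_i^2\,g_i^\top R_{i-1}^2g_i+\big(\ell_i^2\,g_i^\top R_{i-1}g_i+\omega_i\big)^2,\\
f_i^\top R_if_i&=(1-c_i\ell_i)^2\,g_i^\top R_{i-1}g_i+c_i^2\omega_i .
\end{align*}
The first identity gives $r_i=r_{i-1}+(\ell_i^2r_{i-1}+\omega_i)/d$. Hence $r_i-r(i/d)\to0$ uniformly, where $r'=\ell^2r+\omega$ and $r(0)=0$. In the second identity, $(g_i^\top R_{i-1}g_i)^2\le g_i^\top R_{i-1}^2g_i$. It follows that $\E\tr R_i^2\le(1+C/d)\E\tr R_{i-1}^2+C$, and so $\E\tr R_i^2=O(d)$. Inserting the third identity into \eqref{expand} and using \eqref{gg} and \eqref{noprice}, we obtain
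\[
\liminf_{d\to\infty}\frac{V-V^0}{d}\ge\eps\Delta-C\eps^2,\qquad
\Delta=\int_0^{\tau'}\Big[\big(\kappa-(1-c\ell)^2\big)r-c^2\omega\Big]dt,
\]
where $c(t)=\sqrt{1-t}$ and $C$ does not depend on $\eps$. It remains to find $\ell$ and $\omega$ with $\Delta>0$.

\textbf{Step 3: The choice of $\ell$ and $\omega$.} Let $p$ solve the adjoint equation
\[
-p'=\kappa-(1-c\ell)^2+\ell^2p,\qquad p(\tau')=0 .
\]
Integrating $(pr)'$ over $[0,\tau']$ gives $\Delta=\int_0^{\tau'}(p-c^2)\omega\,dt$.

Let $\beta$ solve \eqref{ODE} with horizon $\tau'$, and let $t_0>0$ be the time at which it meets $c^2$. Choose $t_1\in(t_0,\tau')$ with
\[
\delta:=c^2(t_1)-\beta(t_1)<\min\{t_0,(1-\tau')/4\}.
\]
On $[t_1,\tau']$ take $\ell=c/(c^2-\beta)$. Then $\ell^2\beta-(1-c\ell)^2=\beta/(c^2-\beta)$, so $p=\beta$ there. On $[0,t_1)$ take $\ell=2/c$. There, $z=p-c^2$ satisfies
\[
-z'=\kappa+2+4z/c^2,\qquad z(t_1)=-\delta .
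\]
The right-hand side exceeds $1$ whenever $z\ge-\delta$. Hence $z(t)\ge t_1-t-\delta$ on $[0,t_1]$, and $z>0$ on the nonempty interval $[0,t_1-\delta)$. Taking $\omega$ to be the indicator of this interval gives $\Delta>0$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $\bar a$ be as in \eqref{linear} and put $\nu=a-\bar a\in\R^n$. We may assume that $\E\sum_i(a_i-m_i)^2\le n$, since otherwise $b=0$ gives $G\le0$. By the triangle inequality, $\E\sum_i(\bar a_i-m_i)^2$ differs from this sum by $o(d)$.

\textbf{Step 1: The leader's errors.} Let $\mathsf F$ be the matrix with rows $f_j^\top$, and let $\pi_i=(\pi_{ij})_{j\le n}$, with $\pi_{ij}=0$ for $j\ge i$. By the Cauchy--Schwarz inequality,
\[
\E[(\bar a_i-m_i)^2\mid\cF_n]=|x_i-f_i+\sqrt\eta\,\mathsf F^\top\pi_i|^2+|\pi_i|^2\ge\frac{|x_i-f_i|^2}{1+\eta\|\mathsf F\|^2}.
\]
Here $\eta\|\mathsf F\|^2$ is bounded by the constant $\eta n$. Its mean tends to zero, because $\E\|\mathsf F\|^4\le\E\tr(\mathsf F\mathsf F^\top)^2\le n+n^2/d$. Consequently
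\begin{equation}\label{lead}
\E\sum_i|x_i|^2\le Cn,\qquad \E\sum_i(a_i-m_i)^2\ge\E\sum_i\big(|x_i-f_i|^2\wedge1\big)-o(d).
\end{equation}

\textbf{Step 2: A reply by ridge regression.} After period $j$, the follower knows $a_j-\sum_l\pi_{jl}y_l=x_j^\top\theta+\nu_j$. For $\eps>0$, let
\[
T_i=\eps\Big(\eps I+\sum_{j\le i}x_jx_j^\top\Big)^{-1},\qquad
\vartheta_i=\frac1\eps\,T_i\sum_{j\le i}x_j(x_j^\top\theta+\nu_j),\qquad b_i=f_i^\top\vartheta_{i-1}.
\]
Every matrix $X$ satisfies $\|(\eps I+X^\top X)^{-1}X^\top\|\le1/(2\sqrt\eps)$, so $|\theta-\vartheta_i-T_i\theta|\le|\nu|/(2\sqrt\eps)$. As $f_i$ is independent of $(\theta,\vartheta_{i-1})$, we obtain, for fixed $\eps$ and uniformly in $i$,
\[
\E(b_i-m_i)^2=\frac{\E|\theta-\vartheta_{i-1}|^2}{d}=\frac{\E\tr T_{i-1}^2}{d}+o(1)=\E|T_{i-1}f_i|^2+o(1).
\]
With \eqref{lead} and $\kappa\le1$, this gives
\[
\uG(a)\le\kappa\,\E\sum_iX_i+o(d),\qquad X_i=|T_{i-1}f_i|^2-\big(|x_i-f_i|^2\wedge1\big).
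\]

\textbf{Step 3: Comparison with the fall in $\tr T_i$.} Put $p_i=|T_{i-1}x_i|$ and $z_i=\eps+x_i^\top(T_{i-1}-T_{i-1}^2)x_i$. The Sherman--Morrison formula gives
\[
D_i:=\tr T_{i-1}-\tr T_i=\frac{p_i^2}{p_i^2+z_i}\in[0,1].
\]
Since $0\preceq T_{i-1}\preceq I$, we have $X_i\le f_i^\top T_{i-1}f_i$. We also have $|x_i-f_i|\wedge1\ge(|T_{i-1}f_i|-p_i)_+$, which implies $X_i\le2p_i$. Combine these bounds with weights $D_i$ and $1-D_i$:
\[
X_i\le D_i\,f_i^\top T_{i-1}f_i+\frac{2p_iz_i}{p_i^2+z_i}\le D_i\,f_i^\top T_{i-1}f_i+\sqrt{z_i}.
\]
By \eqref{sphere}, replacing $f_i^\top T_{i-1}f_i$ with $\tr T_{i-1}/d$ costs at most $\sqrt{2/d}$ in expectation. Moreover, $\tr T_n\ge(d-n)_+$ and $\sum_iD_i^2\le n\wedge d$, so
\[
\frac1d\sum_iD_i\tr T_{i-1}=\frac{d^2-(\tr T_n)^2+\sum_iD_i^2}{2d}\le\frac{V^0}{\kappa}.
\]
Therefore $\uG(a)\le V^0+\big(n\,\E\sum_iz_i\big)^{1/2}+o(d)$.

\textbf{Step 4: The choice of $\eps$.} The eigenvalues of $T_i-T_i^2$ are $\eps\lambda/(\eps+\lambda)^2$, where $\lambda$ runs over the eigenvalues of $\sum_{j\le i}x_jx_j^\top$. For each $\lambda\ge0$, the sum of this expression over $\eps=2^{-k}$, $k\in\mathbb Z$, is at most $4$. Fix an integer $K\ge1$. By \eqref{lead}, for each $d$ there is $k\in\{K+1,\dots,2K\}$ such that $\eps=2^{-k}$ gives $\E\sum_iz_i\le n(2^{-K}+4C/K)$. The $o(d)$ terms are uniform over these finitely many values of $\eps$. Hence $\limsup(\uG(a)-V^0)/n\le(2^{-K}+4C/K)^{1/2}$, and we let $K\to\infty$. \qed

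\subsection{Proof of Lemma~\ref{lem:long}}\label{app:long}

\textbf{Step 1: A norm bound.} Let $H_j$ be symmetric and $\cF_{j-1}$-measurable, with $\|H_j\|^2\le w_j$ for deterministic $w_j>0$. Put $\varrho=(\sum_jw_j^2/d)^{1/2}+\max_jw_j$. There is a universal $C_0$ such that
\begin{equation}\label{norm}
\Prob\bigg(\max_{i\le n}\Big\|\sum_{j\le i}H_j\big(f_jf_j^\top-I/d\big)H_j\Big\|>C_0\varrho\bigg)\le2e^{-d}.
\end{equation}
The proof is the usual net argument \cite[Chapter 4]{Ver}. For a unit vector $z$, the variables $X_j=(z^\top H_jf_j)^2-|H_jz|^2/d$ are martingale differences. As $\sqrt d\,f_j$ is sub-Gaussian, there are universal $c,C>0$ with $\E[e^{sX_j}\mid\cF_{j-1}]\le\exp(Cs^2w_j^2/d^2)$ for $|s|\le cd/w_j$. The maximal inequality for nonnegative supermartingales, with $s=\pm cd/\varrho$, gives
\[
\Prob\Big(\max_i\Big|\sum_{j\le i}X_j\Big|>\frac{C_0\varrho}{2}\Big)\le2\exp\Big(Cc^2d-\frac{cC_0d}{2}\Big).
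\]
The sphere has a $1/4$-net with at most $9^d$ points, and $\|A\|\le2\max_z|z^\top Az|$ over this net for symmetric $A$. A union bound proves \eqref{norm}.

\textbf{Step 2: Proof of (i).} Let $w_j=1/(L\tau-j/d)$ and $\delta=1/(L^2\tau)$, and define the martingales
\[
Y_i=\sum_{j\le i}w_j\big(f_jf_j^\top-I/d\big),\qquad\Lambda_i=(1-\delta)I+Y_i .
\]
Note that $\tr Y_i=0$. For a maximizing schedule, the matrices $\Delta_i=\Sigma_{i-1}-\Gamma_i$ satisfy $0\preceq\Delta_i\preceq\Sigma_{i-1}-\Sigma_i$, so $\sum_i\Delta_i\preceq I$. Also $\E\tr\Delta_i\Lambda_i=\E\tr\Delta_i\Lambda_n$. Hence
\begin{equation}\label{upper}
V=\E\sum_if_i^\top\Delta_if_i\le\E\tr(\Lambda_n)_++\sum_i\E\tr\big(f_if_i^\top-\Lambda_i\big)_+ .
\end{equation}
By \eqref{norm}, $\max_i\|Y_i\|\le C_L/\sqrt\tau$ outside an event of probability at most $2e^{-d}$, where $C_L$ depends only on $L$. That event contributes $o(1)$ to \eqref{upper}, because $\|Y_i\|=O(d)$ surely. Off it, for large $\tau$, all $\Lambda_i$ are positive definite. Then $\tr(\Lambda_n)_+=(1-\delta)d$ and $\tr(f_if_i^\top-\Lambda_i)_+\le1$. It thus suffices to show that $\Prob(\Lambda_i\succeq f_if_i^\top)\to1$ as $d\to\infty$, uniformly in $i$.

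We have $\tr Y_i^2-\tr Y_{i-1}^2=2w_if_i^\top Y_{i-1}f_i+w_i^2(1-1/d)$. The first term is a martingale difference with second moment at most $4w_i^2\,\E\tr Y_{i-1}^2/d=O(1)$. Therefore
\[
\frac{\tr Y_{i-1}^2}{d}=\frac1d\sum_{j<i}w_j^2+o_\Prob(1)=w_i-\frac1{L\tau}+o_\Prob(1),
\]
where $o_\Prob(1)$ tends to zero in probability, uniformly in $i$. Write
\[
\Lambda_i-f_if_i^\top=\Lambda'-(1-w_i)f_if_i^\top,\qquad\Lambda'=(1-\delta-w_i/d)I+Y_{i-1}.
\]
On the $\cF_{i-1}$-measurable event $\{\|Y_{i-1}\|\le C_L/\sqrt\tau\}$ we have $\Lambda'\succeq I/2$ for large $\tau$. There, \eqref{sphere} and a second-order expansion of the inverse give
\[
f_i^\top(\Lambda')^{-1}f_i=\frac{\tr(\Lambda')^{-1}}{d}+o_\Prob(1)\le1+\delta+w_i-\frac1{L\tau}+C_L'\tau^{-3/2}+o_\Prob(1).
\]
For large $\tau$ we have $\delta+C_L'\tau^{-3/2}<1/(L\tau)$. With probability tending to one, then, $(1-w_i)f_i^\top(\Lambda')^{-1}f_i\le1-w_i^2\le1$, which implies $\Lambda_i\succeq f_if_i^\top$.

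\textbf{Step 3: Proof of (ii).} For $\tau>8$ we have $q_i\le2\tau^{-1/3}<1$. The matrices $\Sigma_i$ in \eqref{explicit} are thus positive definite and decreasing, and \eqref{explicit} is the policy that appears in \eqref{noprice}. It suffices to bound $\cV(\Sigma,\Sigma)$ from below.

Let $s_i=\prod_{j\le i}(1-q_j/d)$ and, from now on, $Y_i=\Sigma_i/s_i-I$. With $t=i/d$, uniformly in $i$,
\[
s_i=\Big(1-\frac t{\bar\tau}\Big)^2+o(1),\qquad\frac1d\sum_{j\le i}q_j^2=\frac4{\bar\tau-t}-\frac4{\bar\tau}+o(1).
\]
The process $Y$ is a martingale started at zero, with increments
\[
Y_i-Y_{i-1}=-\frac{q_i}{1-q_i/d}\,(I+Y_{i-1})^{1/2}\big(f_if_i^\top-I/d\big)(I+Y_{i-1})^{1/2}.
\]
Stop it when its norm first exceeds $1$, and apply \eqref{norm} with $w_j=4q_j$. The resulting bound is $\eps:=C\tau^{-1/6}$, which is below $1$ for large $\tau$. So, outside an event of probability at most $2e^{-d}$, the process is never stopped and $\max_i\|Y_i\|\le\eps$. The exceptional event is negligible below, since $\|Y_i\|\le1/s_n$ is bounded in $d$. The increments of $Y$ are orthogonal and $\tr(f_if_i^\top-I/d)^2\le1$, so
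\[
\frac{\E\tr Y_i^2}{d}\le(1+\eps)^2\Big(\frac4{\bar\tau-t}-\frac4{\bar\tau}\Big)+o(1).
\]

Every symmetric $A$ satisfies $(\tr A/d)^2\ge\tr A^2/d-\tr(A-I)^2/d$. We use this with $A=(I+Y_{i-1})^{1/2}$, together with Jensen's inequality and the bound $(\sqrt{1+y}-1)^2\le y^2/(2-\eps)^2$ for $|y|\le\eps$:
\[
\E(f_i^\top v_i)^2\ge q_i\,\E\Big(\frac{\tr\Sigma_{i-1}^{1/2}}{d}\Big)^2\ge q_is_{i-1}\Big(1-\frac{\E\tr Y_{i-1}^2}{(2-\eps)^2d}-o(1)\Big).
\]
Finally, $\cV(\Sigma,\Sigma)=\sum_i\E(f_i^\top v_i)^2$ and $\sum_iq_is_{i-1}/d=1-s_n$. Hence
\[
\liminf_{d\to\infty}\frac{\cV(\Sigma,\Sigma)}{d}\ge1-\tau^{-4/3}-\frac{4(1+\eps)^2}{(2-\eps)^2}\int_0^{\bar\tau}\frac{2(\bar\tau-t)}{\bar\tau^2}\Big(\frac1{\bar\tau-t}-\frac1{\bar\tau}\Big)dt .
\]
The integral equals $1/\bar\tau\le1/\tau$, and its prefactor is $1+O(\tau^{-1/6})$. This proves (ii). \qed

\end{document}
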